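# Analytic Certificates for Convex Inequalities in Banach Spaces, and the Growth of Their Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Goberna, López and Volle certify a convex inequality

$$F(0,\cdot)\ge h(\cdot) \tag{$\star$}$$

by nets of approximate multipliers, with no qualification condition. In finite dimensions, the dual points produced by these multipliers can be placed on a segment. We study, in Banach spaces, how regular a path carrying them can be. For a consequence of a linear equation, an analytic path exists if and only if there are $\delta$-approximate multipliers of norm $\delta^{-o(1)}$. For every Denjoy–Carleman class with $M_k/k!$ log-convex, we give a growth condition that is sufficient for arbitrary closed convex data and necessary for linear equations. In reflexive spaces, each valid affine inequality has a path in some quasianalytic class, but in infinite dimensions no such class serves all of them. Under an additional interiority assumption, paths in a fixed quasianalytic class exist for all affine minorants of $F(0,\cdot)$ exactly when segments do, and exactly when a certain affine hull is closed.

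**Keywords** Convex inequalities · Farkas-type lemmas · Limiting Lagrangian · Curve selection · Quasianalytic classes

**Mathematics Subject Classifications (2020)** Primary 90C48 · 90C46; Secondary 26E10 · 49N15

## 1 Introduction

Let $F$ be a proper lower semicontinuous (l.s.c.) convex function on $U\times X$, with $F(0,\cdot)$ proper. For proper l.s.c. convex $h$, the relation $(\star)$ is the family of inequalities

$$F(0,x)\ge\langle x^*,x\rangle-\alpha,\qquad \forall x\in X, \tag{1.1}$$

with $x^*\in\operatorname{dom}h^*$ and $\alpha=h^*(x^*)$. By [6, Theorem 1], (1.1) holds exactly when some net satisfies

$$F^*(u_i^*,x_i^*)\le\alpha+\varepsilon_i,\qquad (x_i^*,\varepsilon_i)\to(x^*,0_+).$$

This requires no constraint qualification (CQ) and no closedness condition.

Two refinements are known. In reflexive spaces, sequences suffice [7, 12, 17]. In finite dimensions, the limiting Lagrangian of Duffin and Jeroslow [8] (see also [3]) lets $(x_i^*,\varepsilon_i)$ run along a segment. Segments cannot suffice in Hilbert space, because a segment cannot reach a point outside a linear subspace from within it. We therefore ask when the net can be replaced by a path that is analytic, or has some other prescribed regularity, up to its endpoint.

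Our answer involves the least norm $\Lambda(\delta)$ of a multiplier with error $\delta$. An exact multiplier exists when $\Lambda$ is bounded. For linear equations, we prove that an analytic path exists if and only if $\Lambda(\delta)=\delta^{-o(1)}$. More generally, let $T$ be the Ostrowski function of a Denjoy–Carleman class $C^M$ with $M_k/k!$ log-convex. Then a path of class $C^M$ exists if and only if $\Lambda$ is finite and

$$\int_{\{\rho\,:\ 1/\delta\,\le\, T(\rho)\,\le\,\Lambda(\delta)/\delta\}}\frac{\log T(\rho)}{\rho^2}\,d\rho\longrightarrow0\qquad(\delta\to0_+).$$

Taken over the whole half-line, this is the integral that decides quasianalyticity. Sufficiency holds for every $F$. Necessity does not, since in finite dimensions segments exist regardless of $\Lambda$.

Section 2 fixes the notation. Sufficiency is proved in Section 3, and the matching lower bound in Section 4. Section 5 treats quasianalytic classes for general $F$ and shows that prescribing one brings back a closedness condition. Section 6 applies the results to the Farkas lemma, the limiting Lagrangian and the subdifferential formula of [6]. Related work is discussed next to the corresponding statements.

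## 2 Preliminary Notions

Throughout, $X$, $U$ and $Z$ are real Banach spaces, $B_X$ is the closed unit ball of $X$, and $i_A$ is the indicator function of $A$. Products of dual spaces carry the maximum norm. The function $F$ is as in the introduction, and

$$E:=\{(y^*,s)\in X^*\times\mathbb R:\ F^*(u^*,y^*)\le s\text{ for some }u^*\in U^*\}.$$

A pair $p=(x^*,\alpha)$ is *valid* if (1.1) holds. By [6, Theorem 1], the valid pairs form the $w^*$-closure of the convex set $E$. If $X$ is reflexive, this is also its norm closure.

The *growth function* of $p$ is defined for $0<\delta<1$ by

$$\Lambda(\delta):=\inf\big\{\max\{1,\|u^*\|\}:\ F^*(u^*,y^*)\le\alpha+\delta,\ \|y^*-x^*\|\le\delta\big\}.$$

It is nonincreasing, and it is finite everywhere exactly when $p$ lies in the norm closure of $E$. A finite infimum is attained, by $w^*$-compactness. Fenchel duality, applied to $F$ and a continuous sublinear function, gives for $\lambda\ge1$

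$$\Lambda(\delta)\le\lambda\iff F(u,x)\ge\langle x^*,x\rangle-\alpha-\delta(1+\|x\|)-\lambda\|u\|,\quad\forall(u,x). \tag{2.1}$$

A *weight* is a sequence $M_0=1$, $M_k=\mu_1\cdots\mu_k$, where $\mu_1\ge1$ and $\mu_k/k$ is nondecreasing. The class $C^M$ consists of the $g\in C^\infty[0,1]$ such that $\|g^{(k)}\|_\infty\le L^{k+1}M_k$ for some $L$ and all $k$. It is *quasianalytic* if none of its nonzero members has a zero of infinite order. By the Denjoy–Carleman theorem [11, Section 1.3], this means $\sum1/\mu_k=\infty$.

For $\rho>0$, put $n(\rho):=\#\{k:\mu_k\le\rho\}$ and

$$T(\rho):=\prod_{k\ge1}\max\Big\{1,\frac\rho{\mu_k}\Big\}=\frac{\rho^{n(\rho)}}{M_{n(\rho)}},\qquad \omega(\rho):=\log T(\rho)=\int_0^\rho\frac{n(\sigma)}\sigma\,d\sigma .$$

The function $T$ is an increasing bijection from $[\mu_1,\infty)$ onto $[1,\infty)$, and $\int_0^\infty\omega(\rho)\rho^{-2}d\rho=\sum1/\mu_k$. Since $\mu_{\lfloor k/2\rfloor}\le\mu_k/2$ for $k\ge2$,

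$$T(\rho)/T(\rho/2)\ge2^{n(\rho/2)}\ge2^{\lfloor n(\rho)/2\rfloor}. \tag{2.2}$$

Let $\kappa:=\lim k/\mu_k\in[0,1]$. Both $n(\rho)/\rho$ and $\omega(\rho)/\rho$ tend to $\kappa$ as $\rho\to\infty$. If $\kappa>0$, then $k!\le M_k\le\kappa^{-k}k!$, so $C^M$ is the analytic class.

For $0<r\le R$, termwise integration and integration by parts give

$$\begin{aligned}I(r,R):=\int_r^R\frac{n(\rho)}{\rho^2}\,d\rho&=\sum_{k\le n(R)}\Big(\frac1{\max\{\mu_k,r\}}-\frac1R\Big)\\&=\int_r^R\frac{\omega(\rho)}{\rho^2}\,d\rho+\frac{\omega(R)}R-\frac{\omega(r)}r.\end{aligned} \tag{2.3}$$

Also, since $\omega'(\rho)=n(\rho)/\rho$ almost everywhere,

$$I(r,R)\le(\omega(R)-\omega(r))/r. \tag{2.4}$$

When $\Lambda$ is finite, define $r_\delta\le R_\delta$ by $T(r_\delta)=1/\delta$ and $T(R_\delta)=\Lambda(\delta)/\delta$. Our growth condition is

$$\Lambda\text{ is finite, and }\ \lim_{\delta\to0_+}\int_{r_\delta}^{R_\delta}\frac{\omega(\rho)}{\rho^2}\,d\rho=0. \tag{$G_M$}$$

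By (2.3), the integral may be replaced by $I(r_\delta,R_\delta)$. If $\kappa>0$, the limit condition says that $R_\delta/r_\delta\to1$, or equivalently $\omega(R_\delta)/\omega(r_\delta)\to1$. In that case $(G_M)$ therefore reads

$$\log\Lambda(\delta)=o(\log(1/\delta)). \tag{2.5}$$

A *certificate path of class $C^M$* for $p$ is a map $c=(y^*(\cdot),s(\cdot)):[0,1]\to X^*\times\mathbb R$ such that

$$c(0)=p,\qquad c(t)\in E\ \text{ for }t>0,\qquad \langle c(\cdot),v\rangle\in C^M\ \text{ for all }v\in X\times\mathbb R.$$

As $s$ is Lipschitz, such a path yields $\gamma>0$ and multipliers $u^*(t)$ with

$$F^*(u^*(t),y^*(t))\le\alpha+\gamma t,\qquad 0<t\le1. \tag{2.6}$$

This is a net of the kind used in [6]. The definition imposes no regularity or growth restriction on $u^*(\cdot)$.

The following uniform boundedness argument is standard; compare [13, Lemma 3.3].

**Lemma 1** *For each certificate path $c$ of class $C^M$, there is $L\ge1$ such that*

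$$\Big|\frac{d^k}{dt^k}\langle c(t),v\rangle\Big|\le L^{k+1}M_k\|v\|\qquad\text{for all }k,\ t,\ v.$$

*In particular, $c$ is norm continuous and $\Lambda$ is finite.*

*Proof* Let $V_m$ be the set of $v$ for which the left-hand side is at most $m^{k+1}M_k$ for all $k$ and $t$. These sets are convex, symmetric and cover $X\times\mathbb R$. They are closed, since by the Arzelà–Ascoli theorem these bounds survive pointwise limits. By Baire's theorem, some $V_m$ contains a ball of radius $b\le1$ centered at $0$. Take $L=m/b$. □

## 3 Constructing Paths from Slowly Growing Multipliers

For $g\in C^\infty[0,1]$, set

$$\|g\|_M:=\sum_{j\ge0}\frac{\|g^{(j)}\|_\infty}{2^jM_j}.$$

Monotonicity of $\mu_k/k$ gives $\binom ji M_iM_{j-i}\le M_j$. Hence $\|g_1g_2\|_M\le\|g_1\|_M\|g_2\|_M$ by Leibniz' rule.

Quasianalytic classes contain no cutoff functions, and the next lemma supplies a substitute. We stop the classical convolution construction [11, Section 1.3] after finitely many steps and then convolve with a band-limited kernel. We use Bernstein's inequality [2, Chapter 11]: a bounded function $g$ on $\mathbb R$ with Fourier transform supported in $[-R,R]$ satisfies $\|g'\|_\infty\le R\|g\|_\infty$.

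**Lemma 2** *Let $\mu_1<r\le R$, and put*

$$w(r,R):=I(r,R)+\frac{n(R)+8\omega(R)+8}{R}.$$

*There is a smooth $\varphi:[0,1]\to[0,1]$ such that*

$$\varphi(0)=1,\qquad\|\varphi\|_M\le24\,T(r)^2,\qquad\varphi(t)\le4/T(R)\ \text{ for }t\ge2w(r,R).$$

*Proof* Write $w=w(r,R)$, $N=n(R)$, $m=\lceil\omega(R)\rceil\ge1$ and $a=R/(2m)$. Let $Q$ be the probability density proportional to $(\sin(at)/(at))^{2m}$. Its Fourier transform is supported in $[-R,R]$. Comparing its tails with its mass on $[-1/a,1/a]$, we obtain

$$\int_{|t|>8m/R}Q\le\frac{8\cdot4^{-2m}}{2(\sin1)^{2m}}\le4\cdot11^{-m}\le e^{-m}.$$

Let $\chi_k$ be the uniform probability density on $[-a_k,a_k]$, where $a_k=1/\max\{\mu_k,r\}$. By (2.3), $\sum_{k\le N}a_k+8m/R\le w$. Thus $\chi_1*\cdots*\chi_N*Q$ has mass at most $e^{-m}$ outside $[-w,w]$. Consequently the function

$$\psi_0:=\mathbf 1_{[-w,w]}*\chi_1*\cdots*\chi_N*Q$$

satisfies $0\le\psi_0\le1$, $\psi_0(0)\ge1/2$, and $\psi_0(t)\le1/T(R)$ for $t\ge2w$.

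For bounded smooth $g$, one has $\|(g*\chi_k)'\|_\infty\le\|g\|_\infty/a_k$. Use this for the first $N$ derivatives of $\psi_0$. Use Bernstein's inequality for the remaining ones, noting that $R<\mu_k$ for $k>N$. This gives

$$\|\psi_0^{(j)}\|_\infty\le\prod_{k\le j}\max\{\mu_k,r\}\le T(r)M_j,\qquad j\ge0.$$

Hence $\psi:=\psi_0/\psi_0(0)$ takes values in $[0,2]$ and satisfies $\|\psi\|_M\le4T(r)$. The function $\varphi:=\psi(2-\psi)$ has the required properties. □

**Theorem 1** *If $p$ satisfies $(G_M)$, then it has a certificate path of class $C^M$. The multipliers in (2.6) can be chosen norm continuous on $(0,1]$, and analytic there if $\kappa>0$.*

*Proof* Given $\delta_l\to0_+$, choose $p_l=(y_l^*,\alpha+\delta_l)$ and $u_l^*$ with

$$(u_l^*,p_l)\in\operatorname{epi}F^*,\qquad\|p_l-p\|\le\delta_l,\qquad\|u_l^*\|\le\Lambda(\delta_l).$$

The closed convex set $\operatorname{epi}F^*$ contains every absolutely convergent convex series of these points.

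Suppose that $\kappa>0$, and take $\delta_l=e^{-l}$ for $l\ge1$. By (2.5), $\|u_l^*\|\le e^{o(l)}$. Form the Abel means

$$u^*(t):=t\sum_{l\ge1}(1-t)^{l-1}u_l^*,\qquad c(t):=p+t\sum_{l\ge1}(1-t)^{l-1}(p_l-p).$$

The first series converges for $|1-t|<1$, and the second for $|1-t|<e$. Thus $c$ is analytic on $[0,1]$, and $c(0)=p$. For $0<t\le1$, the coefficients are nonnegative and sum to $1$, so $(u^*(t),c(t))\in\operatorname{epi}F^*$.

Suppose now that $\kappa=0$, and take $\delta_l=\exp(-2^l)$ for $l\ge0$. Define $\sigma_l$ by $\omega(\sigma_l)=2^l/16$. By (2.4),

$$I(\sigma_l,r_{\delta_l})\le16\,\omega(\sigma_l)/\sigma_l\to0.$$

Together with $(G_M)$, this shows that $w_l:=w(\sigma_l,R_{\delta_l})\to0$.

Let $\varphi_l$ be given by Lemma 2 for $(\sigma_l,R_{\delta_l})$. Put $\Phi_0=1$ and $\Phi_l=\varphi_1\cdots\varphi_l$. For $l\ge1$,

$$\|\Phi_l\|_M\le24^l\exp(2^l/4),\qquad\|p_l-p_{l-1}\|\le2\exp(-2^l/2).$$

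The products of these two bounds are summable. Therefore

$$c(t):=p_0+\sum_{l\ge1}\Phi_l(t)(p_l-p_{l-1})$$

is of class $C^M$. Since $\Phi_l(0)=1$, we have $c(0)=p$.

Fix $\tau\in(0,1]$. For large $l$ we have $2w_l\le\tau$, and hence $\Phi_l\le4\delta_l/\Lambda(\delta_l)$ on $[\tau,1]$. On this interval the nonnegative functions $\lambda_l:=\Phi_l-\Phi_{l+1}$, $l\ge0$, sum to $1$. Summation by parts gives $c=\sum\lambda_lp_l$ there. Moreover, $\lambda_l\|u_l^*\|\le4\delta_l$ for large $l$, so $u^*:=\sum\lambda_lu_l^*$ converges absolutely and uniformly on $[\tau,1]$. As $\tau$ is arbitrary, $u^*$ is continuous on $(0,1]$ and $(u^*(t),c(t))\in\operatorname{epi}F^*$ for all $t>0$. □

The hypothesis can be checked on the primal side. For $0<\theta\le1$, say that $p$ satisfies $(H_\theta)$ if there is $\gamma>0$ such that

$$F(u,x)\ge\langle x^*,x\rangle-\alpha-\gamma\|u\|^\theta(1+\|x\|)^{1-\theta},\qquad\forall(u,x).$$

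**Corollary 1** *If $(H_\theta)$ holds for some $\theta>0$, then $p$ has a certificate path in every class $C^M$ with $\kappa=0$. If it holds for every $\theta\in(0,1)$, then $p$ has an analytic certificate path.*

*Proof* The weighted arithmetic–geometric mean inequality gives

$$\gamma a^\theta b^{1-\theta}\le\delta b+\gamma^{1/\theta}\delta^{-(1-\theta)/\theta}a,\qquad a,b\ge0.$$

So $(H_\theta)$ and (2.1) imply $\Lambda(\delta)=O(\delta^{-(1-\theta)/\theta})$. If $\kappa=0$, then (2.4) yields $I(r_\delta,R_\delta)=O(\omega(r_\delta)/r_\delta)\to0$. If $\theta$ can be taken arbitrarily close to $1$, then (2.5) holds. □

Condition $(H_1)$ is the classical bounded steepness criterion for an exact multiplier [9]. For a non-quasianalytic weight, $(G_M)$ only says that $\Lambda$ is finite. In that case the existence of a path is essentially the known $C^M$ curve lemma [13, Section 3.6], [15, Lemma 2.6], whose proof uses cutoff functions. The contribution of Theorem 1 lies in the quasianalytic range.

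## 4 The Lower Bound for Linear Equations

Let $\mathcal A:X\to Z$ be a bounded linear operator, and take $U=Z$ and $F(u,x)=i_{\{0\}}(\mathcal Ax+u)$. Then $E=\operatorname{ran}\mathcal A^*\times\mathbb R_+$, and validity of $(x^*,0)$ means

$$\mathcal Ax=0\implies\langle x^*,x\rangle\le0.$$

By (2.1) and homogeneity, $\Lambda(\delta)$ is the least $\lambda\ge1$ such that

$$|\langle x^*,x\rangle|\le\delta\|x\|+\lambda\|\mathcal Ax\|,\qquad\forall x\in X. \tag{4.1}$$

We need the following consequence of the Remez inequality [4, Section 5.1]. Let $K$ be a closed subset of positive measure of a compact interval $J$, and let $\theta>0$ satisfy $2|J|/|K|-1\le\cosh\theta$. Then every polynomial $P$ of degree at most $N$ satisfies

$$\max_J|P|\le e^{\theta N}\max_K|P|. \tag{4.2}$$

The next lemma is a propagation of smallness estimate in the tradition of Bang [1] and Nazarov, Sodin and Volberg [14]. The latter authors also use polynomial inequalities with a remainder term. We prove the form that matches Lemma 2.

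**Lemma 3** *Let $\kappa=0$, $L\ge1$ and $0<a<b\le1$. There is $r_0$ with the following property. Suppose that*

$$r\ge r_0,\qquad R\ge2r,\qquad I(2r,R)\ge300La.$$

*If $g\in C^\infty[0,1]$ satisfies $\|g^{(k)}\|_\infty\le L^kM_k$ for all $k$ and $|g|\le1/T(R)$ on $[a,b]$, then $|g(0)|\le1/T(r)$.*

*Proof* Put $\ell(\rho):=n(\rho)/(eL\rho)$. Choose $r_0$ so that $n(\rho)\ge10$ and $\ell(\rho)\le b-a$ for all $\rho\ge r_0$. We claim that, for such $\rho$ and for $0\le t\le a$,

$$|g|\le\frac1{T(\rho)}\text{ on }[t,b]\implies|g|\le\frac1{T(\rho/2)}\text{ on }\Big[\max\Big\{0,t-\frac{\ell(\rho)}{100}\Big\},b\Big]. \tag{4.3}$$

Write $k=n(\rho)$ and $\ell=\ell(\rho)$, and let $P$ be the Taylor polynomial of $g$ at $t$ of degree $k-1$. At points of $[0,1]$ within distance $\ell$ of $t$, the bound $k!\ge(k/e)^k$ gives

$$|g-P|\le\frac{L^kM_k\ell^k}{k!}\le\frac{M_k}{\rho^k}=\frac1{T(\rho)}.$$

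Thus $|P|\le2/T(\rho)$ on $K=[t,t+\ell]$. Apply (4.2) with $J=[t-\ell/100,t+\ell]$ and $\theta=1/5$, which is allowed because $\cosh(1/5)\ge1.02$. We obtain $|g|\le3e^{k/5}/T(\rho)$ on $J\cap[0,1]$. Since $3e^{k/5}\le2^{\lfloor k/2\rfloor}$ for $k\ge10$, (4.3) follows from (2.2).

Choose the integer $q\ge1$ with $r\le R/2^q<2r$. Apply (4.3) successively with $\rho=R,R/2,\dots,R/2^{q-1}$. Since $n(\rho)/\rho\ge I(\rho/2,\rho)$, the steps $\ell(\rho)/100$ add up to at least

$$\frac{I(2r,R)}{100eL}\ge a.$$

The last interval therefore contains $0$, and $|g(0)|\le1/T(R/2^q)\le1/T(r)$. □

We can now prove the main result.

**Theorem 2** *Let $F(u,x)=i_{\{0\}}(\mathcal Ax+u)$ and $x^*\in X^*$. For every weight $M$, the following statements are equivalent:*

- (a) *$(x^*,0)$ has a certificate path of class $C^M$,*
- (b) *$(x^*,0)$ satisfies $(G_M)$.*

*Proof* [(b) ⇒ (a)] This is Theorem 1.

[(a) ⇒ (b)] Put $g_x(t):=\langle y^*(t),x\rangle$. By Lemma 1, $\Lambda$ is finite and $\|g_x^{(k)}\|_\infty\le L^{k+1}M_k\|x\|$. The sets

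$$K_m:=\{t\in[0,1]:\ |g_x(t)|\le m\|\mathcal Ax\|\ \text{ for all }x\in X\},\qquad m\ge1,$$

are closed and increasing. They cover $(0,1]$, because $y^*(t)\in\operatorname{ran}\mathcal A^*$ for $t>0$.

*Case $\kappa>0$.* Enlarging $L$, we may assume that $\|g_x^{(k)}\|_\infty\le L^{k+1}k!\,\|x\|$. Let $J=[0,1/(eL)]$ and fix $\theta\in(0,1)$. Since $|K_m\cap J|\to|J|$, there is $m$ such that (4.2) applies with $K=K_m\cap J$.

On $J$, the Taylor polynomial of $g_x$ at $0$ of degree $N-1$ differs from $g_x$ by at most $Le^{-N}\|x\|$. Its value at $0$ is $\langle x^*,x\rangle$. Hence

$$|\langle x^*,x\rangle|\le e^{\theta N}\big(m\|\mathcal Ax\|+Le^{-N}\|x\|\big),\qquad x\in X,\ N\ge1.$$

By (4.1), $\Lambda(Le^{-(1-\theta)N})\le me^{\theta N}$ for large $N$. Monotonicity of $\Lambda$ now gives

$$\limsup_{\delta\to0_+}\frac{\log\Lambda(\delta)}{\log(1/\delta)}\le\frac\theta{1-\theta}.$$

Letting $\theta\to0$ proves (2.5).

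*Case $\kappa=0$.* Fix $\tau\in(0,1)$. By Baire's theorem, some $K_m$ contains an interval $[a,b]\subset[\tau/2,\tau]$ with $a<b$. Let $r_0$ be given by Lemma 3. Consider $\delta$ so small that $r_\delta\ge r_0$ and $2^{n(r_\delta)}>\max\{L,m\}$.

Assume that $R_\delta\ge4r_\delta$ and $I(4r_\delta,R_\delta)\ge300L\tau$. For $x\ne0$, apply Lemma 3 with $r=2r_\delta$ and $R=R_\delta$ to the function

$$g=\frac{g_x}{L\|x\|+mT(R_\delta)\|\mathcal Ax\|}.$$

It yields

$$|\langle x^*,x\rangle|\le\frac L{T(2r_\delta)}\|x\|+\frac{mT(R_\delta)}{T(2r_\delta)}\|\mathcal Ax\|.$$

By (2.2), $T(2r_\delta)\ge2^{n(r_\delta)}/\delta$. So the first coefficient is less than $\delta$, and the second lies in $[1,\Lambda(\delta))$. This contradicts the minimality in (4.1).

Therefore $I(r_\delta,R_\delta)\le I(r_\delta,4r_\delta)+300L\tau$ for all small $\delta$. The first term on the right tends to $0$, because $n(\rho)/\rho\to0$. As $\tau$ is arbitrary and $L$ does not depend on it, $(G_M)$ follows. □

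**Corollary 2** (Analytic Farkas lemma for linear equations) *The following statements are equivalent:*

- (a) *there is an analytic curve $y^*:[0,1]\to X^*$ with $y^*(0)=x^*$ and $y^*(t)\in\operatorname{ran}\mathcal A^*$ for all $t>0$,*
- (b) *$\Lambda(\delta)=\delta^{-o(1)}$ as $\delta\to0_+$,*
- (c) *for every $\theta\in(0,1)$ there is $\gamma>0$ such that $|\langle x^*,x\rangle|\le\gamma\|\mathcal Ax\|^\theta\|x\|^{1-\theta}$ for all $x\in X$.*

*Proof* Theorem 2 gives [(a) ⇒ (b)], and Corollary 1 gives [(c) ⇒ (a)].

[(b) ⇒ (c)] We have $\Lambda(\delta)=O(\delta^{-(1-\theta)/\theta})$ on $(0,1)$. If $\mathcal Ax\ne0$, use (4.1) with $\delta=\frac12\big(\|\mathcal Ax\|/(\|\mathcal A\|\|x\|)\big)^\theta$. If $\mathcal Ax=0$, let $\delta\to0$. □

That analyticity produces a Hölder inequality with *some* exponent is familiar from the two-constants theorem and complex interpolation [5]. Corollary 2 identifies the exact requirement for reaching an endpoint: every exponent below $1$.

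**Example 1** Let $X=Z=\ell^2$, $\mathcal Ax=(e^{-k}x_k)_k$ and $x^*=(e^{-\beta k})_k$, where $0<\beta\le1$. Then $x^*\notin\operatorname{ran}\mathcal A^*$, so there is neither an exact multiplier nor an affine path.

For $\beta=1$, the multipliers $u^*(t)=(e^{-tk})_k$ give the analytic path $y^*(t)=(e^{-(1+t)k})_k$.

For $\beta<1$, the inequality in (c) holds when $\theta<\beta$, because $|x_k|\le e^{\theta k}\|\mathcal Ax\|^\theta\|x\|^{1-\theta}$. It fails on the unit vectors when $\theta>\beta$. Thus there is a path in every class with $\kappa=0$, but no analytic path. In particular, no single exponent $\theta<1$ suffices in the second part of Corollary 1.

## 5 Quasianalytic Paths and Closedness Conditions

We return to general $F$. If the class may depend on the inequality, quasianalyticity costs nothing beyond finiteness of $\Lambda$.

**Theorem 3** *If $\Lambda$ is finite, in particular if $X$ is reflexive and $p$ is valid, then $p$ has a certificate path in some quasianalytic class.*

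*Proof* Put $k_0=0$ and $k_1=4$. For $i\ge1$, set $\eta_i=k_i^{-3k_i}$ and choose an integer $k_{i+1}\ge k_i^2$ with

$$2^{\lfloor k_{i+1}/2\rfloor}>\Lambda(\eta_i)/\eta_i.$$

Define $\mu_k:=k\,i\log k_i$ for $k_{i-1}<k\le k_i$. This gives a weight with $\kappa=0$. For $i\ge2$, the sum of $1/k$ over this block lies between $\frac14\log k_i$ and $\log k_i$. Hence

$$\frac1{4i}\le\sum_{k_{i-1}<k\le k_i}\frac1{\mu_k}\le\frac1i,$$

and the class is quasianalytic.

Given a small $\delta$, let $i$ satisfy $k_{i-1}\le n(r_\delta)<k_i$. Then $r_\delta<\mu_{k_i}\le k_i^3$, so $1/\delta=T(r_\delta)\le1/\eta_i$. It follows that $T(R_\delta)\le\Lambda(\eta_i)/\eta_i$, and (2.2) forces $n(R_\delta)<k_{i+1}$. By (2.3),

$$I(r_\delta,R_\delta)\le\frac{n(r_\delta)}{r_\delta}+\frac1i+\frac1{i+1}.$$

The right-hand side tends to $0$ with $\delta$, so Theorem 1 applies. □

Along such a path, each function $\langle y^*(\cdot),x\rangle$ is constant or has a nonzero derivative of some positive order at $0$. It therefore converges to $\langle x^*,x\rangle$ monotonically for small $t$, as it would along a segment.

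The situation changes when the class is fixed first. Let $D$ be the projection of $E$ on $X^*$, and let $V$ be its norm-closed affine hull. If $X$ is reflexive, then $D\subset\operatorname{dom}F(0,\cdot)^*\subset V$.

**Theorem 4** *Let $X$ be reflexive and $C^M$ quasianalytic. Assume that $\operatorname{dom}F(0,\cdot)^*$ has nonempty interior in $V$. Then the following statements are equivalent:*

- (a) *the affine hull of $D$ is closed,*
- (b) *every valid pair has an affine certificate path,*
- (c) *every valid pair has a certificate path of class $C^M$.*

*If they fail, the points $x^*$ for which some $(x^*,\alpha)$ has a path of class $C^M$ form a meager subset of $V$. The implication (a) ⇒ (b) does not require the interiority assumption.*

*Proof* Translate $\operatorname{epi}F^*$, together with its projections, so that it contains the origin. Intersect it with the unit ball, and let $E_1\subset E$ and $D_1\subset D$ be the projections of this intersection. They are weakly compact, convex and contain $0$. By convexity,

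$$E\subset\bigcup_{m\ge1} mE_1,\qquad D\subset\bigcup_{m\ge1}mD_1.$$

[(a) ⇒ (b)] The space $\operatorname{span}E=V\times\mathbb R$ is complete and equals $\bigcup_m m(E_1-E_1)$. By Baire's theorem, $E_1-E_1$ is a neighborhood of $0$ in it. A valid pair $p$ lies in the norm closure of $E$. So for each $j\ge1$ we can write

$$p=e_j+4^{-j}(a_j-b_j),\qquad e_j\in E,\quad a_j,b_j\in E_1.$$

The points $q:=\sum_{i\ge1}2^{-i}b_i$ and $q_j:=2^{-j}a_j+\sum_{i\ne j}2^{-i}b_i$ belong to $E_1$. Moreover,

$$\frac{p+2^{-j}q}{1+2^{-j}}=\frac{e_j+2^{-j}q_j}{1+2^{-j}}\in E.$$

By convexity, $(1-t)p+tq\in E$ for all $0<t\le1$.

[(b) ⇒ (c)] Affine functions belong to $C^M$.

[(c) ⇒ (a)] Suppose that $\operatorname{span}D\ne V$. It suffices to prove the meagerness assertion, since $\operatorname{dom}F(0,\cdot)^*$ is not meager in $V$.

Take integers $L,m\ge1$ and a nondegenerate closed interval $J\subset(0,1]$ with rational endpoints. Let $P(L,m,J)$ be the set of endpoints $y^*(0)$ of certificate paths that satisfy Lemma 1 with constant $L$ and have $y^*(J)\subset mD_1$. By Lemma 1 and Baire's theorem, these countably many sets contain all endpoints. We show that each is nowhere dense in $V$.

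For every $\delta>0$ there is $\eta>0$ such that

$$\|g^{(k)}\|_\infty\le L^{k+1}M_k\ \text{ for all }k,\quad\max_J|g|\le\eta\quad\implies\quad|g(0)|\le\delta.$$

Otherwise the Arzelà–Ascoli theorem would produce a nonzero member of $C^M$ vanishing on $J$.

Let $\pi$ be the support function of $D_1-D_1$. Apply this implication to $\langle y^*(\cdot),x\rangle/(\|x\|+m\pi(x)/\eta)$. With $\gamma_\delta:=\delta m/\eta$, every $x^*\in P(L,m,J)$ satisfies

$$|\langle x^*,x\rangle|\le\delta\|x\|+\gamma_\delta\pi(x),\qquad\forall x\in X.$$

By separation, and because $x^*\in V$ and $D_1\subset V$,

$$P(L,m,J)\subset Y:=\bigcap_{\delta>0}\big(\delta B_V+\gamma_\delta(D_1-D_1)\big).$$

The set $Y$ is closed, convex and symmetric. If it had an interior point in $V$, it would contain $bB_V$ for some $b>0$. Then

$$bB_V\subset\tfrac b2B_V+\gamma_{b/2}(D_1-D_1).$$

Iterating gives $bB_V\subset2\gamma_{b/2}(D_1-D_1)$, so $V=\operatorname{span}D$. This is a contradiction. □

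In finite dimensions (a) is automatic, and (b) is the one-direction limiting process of [3, 8]. The series arguments above are of the kind used for the open mapping theorem. The interiority assumption holds, for instance, when $\operatorname{dom}F(0,\cdot)$ is bounded.

## 6 Linear Systems and Convex Optimization without CQ's

Let $S\subset Z$ be a closed convex cone with positive dual cone $S^+$. Consider a consistent system $\mathcal Ax\le b$, meaning $\mathcal Ax-b\in-S$, with $\mathcal A$ bounded. For $F(u,x)=i_{-S}(\mathcal Ax-b+u)$, one has

$$E=\{(\mathcal A^*z^*,s):\ z^*\in S^+,\ \langle z^*,b\rangle\le s\}.$$

Certificate paths thus refine the nets of [6, Proposition 7].

**Proposition 1** (Farkas lemma along paths) *Let $X$ be reflexive and $C^M$ quasianalytic. Assume either that $S=\{0\}$, or that $S^+-S^+=Z^*$ and the solution set is bounded. Then the following statements are equivalent:*

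- (a) *$\mathcal A$ has closed range,*
- (b) *every consequence $\langle x^*,x\rangle\le\alpha$ of the system has an affine certificate path,*
- (c) *every such consequence has a certificate path of class $C^M$.*

*Proof* In both cases the affine hull of $D=\mathcal A^*S^+$ is $\operatorname{ran}\mathcal A^*$. It is closed exactly when $\operatorname{ran}\mathcal A$ is closed [16, Theorem 4.14]. The set $\operatorname{dom}F(0,\cdot)^*$ is $(\ker\mathcal A)^\perp$ in the first case and $X^*$ in the second, so it equals $V$. Apply Theorem 4. □

This determines how much regularity can be added to [6, Theorem 1] without restricting the data.

**Corollary 3** *Let $X$ be an infinite-dimensional reflexive space. The following statements are equivalent:*

- (a) *for every Banach space $U$ and every $F$, each valid pair has a certificate path of class $C^M$,*
- (b) *$C^M$ is not quasianalytic.*

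*Proof* [(b) ⇒ (a)] The function $\Lambda$ is finite and $\int^\infty\omega(\rho)\rho^{-2}d\rho$ converges. Hence $(G_M)$ holds, and Theorem 1 applies.

[(a) ⇒ (b)] Choose linearly independent unit vectors $x_k^*\in X^*$. The operator $\mathcal Ax=(2^{-k}\langle x_k^*,x\rangle)_k$ from $X$ to $\ell^2$ is compact and has infinite rank, so its range is not closed. If $C^M$ were quasianalytic, Proposition 1 with $S=\{0\}$ and $b=0$ would contradict (a). □

Finally, consider the problem of [6, Section 7]:

$$(PC)\qquad\text{minimize }f(x)\quad\text{s.t. }x\in C,\ \mathcal H(x)\in-S.$$

Here $f$ is proper l.s.c. convex, $C$ is closed and convex, and $z^*\circ\mathcal H$ is l.s.c. convex for all $z^*\in S^+$. Assume that $v:=\inf(PC)$ is finite.

**Proposition 2** (Limiting Lagrangian along a path) *Assume one of the following:*

- (i) *$X$ is reflexive and $C^M$ is not quasianalytic;*
- (ii) *$C^M$ is the analytic class, and for every $\theta\in(0,1)$ there is $\gamma_\theta>0$ such that*
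$$f(x)+\gamma_\theta\operatorname{dist}(\mathcal H(x),-S)^\theta(1+\|x\|)^{1-\theta}\ge v,\qquad\forall x\in C.$$

*Then there are $\gamma>0$, a continuous map $z^*:(0,1]\to S^+$, and a curve $y^*:[0,1]\to X^*$ of class $C^M$ with $y^*(0)=0$, such that*

$$f(x)+\langle z^*(t),\mathcal H(x)\rangle\ge v+\langle y^*(t),x\rangle-\gamma t,\qquad x\in C,\ 0<t\le1. \tag{6.1}$$

*If $X$ is reflexive, the conclusion also holds for some quasianalytic class depending on the problem.*

*Proof* The function $F(u,x)=f(x)+i_C(x)+i_{-S}(\mathcal H(x)+u)$ is l.s.c. and convex, since its last constraint reads $\langle z^*,\mathcal H(x)+u\rangle\le0$ for all $z^*\in S^+$. Its conjugate is

$$F^*(z^*,y^*)=\sup_{x\in C}\{\langle y^*,x\rangle-f(x)-\langle z^*,\mathcal H(x)\rangle\}$$

for $z^*\in S^+$, and $+\infty$ otherwise. Thus (6.1) is (2.6) for the valid pair $(0,-v)$. In the three situations, $(G_M)$ holds by the proofs of Corollary 3, Corollary 1 and Theorem 3, respectively. Apply Theorem 1. □

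**Remark 1** The obstruction already occurs with one quadratic constraint. Take $\mathcal A$ and $x^*$ from Example 1 with $\beta<1$, and minimize $-\langle x^*,x\rangle$ over $\ell^2$ subject to $\|\mathcal Ax\|^2\le0$. Inequality (6.1) forces $x^*+y^*(t)\in\operatorname{ran}\mathcal A^*$ for $t>0$. By Corollary 2, $y^*$ cannot be analytic on $[0,1]$.

**Remark 2** The same data limit the Hiriart-Urruty–Phelps formula [10], and hence its extension in [6, Theorem 3]. On $\ell^2\times\ell^2$, let $f$ and $g$ be the indicators of the graph of $\mathcal A$ and of $\ell^2\times\{0\}$. Then $\partial(f+g)(0)$ is the whole space, whereas

$$\partial_\varepsilon f(0)+\partial_\varepsilon g(0)=\operatorname{ran}\mathcal A^*\times\ell^2\qquad\text{for every }\varepsilon>0.$$

No analytic curve of sums of approximate subgradients at $0$ ends at the subgradient $(x^*,0)$. By Theorem 4, for any fixed quasianalytic class only a meager set of subgradients can be reached by such curves in that class.
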